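# Parent Actions Can Replace the Global State: Regularized Natural Policy Gradient with Noisy Local States

Claude

*Autonomous unpublished manuscript*

**Keywords:** natural policy gradient, Bayesian network, partial observability, Markov potential games

## Summary

Known guarantees for natural policy gradient (NPG) with Bayesian network (BN) policies carry an additive bias when agents see only local states. We remove this bias, on average over agents, when local states are conditionally independent and weakly informative readings of a hidden state. A regularized agent cannot respond to its local state without revealing information through its action. A group of agents can reveal at most $\log|\mathcal S|$ nats, so most members of a large group have little left to learn.

## Contribution(s)

Contributions 1–3 assume conditionally independent local states satisfying an observability condition, and a DAG made of fully connected groups of size about $m$.

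1. In any finite Markov game, every fixed point of local-state log-barrier BN-NPG is near-Nash, on average over agents, against deviations that see the hidden state. With tuned regularization and bounded distribution mismatch, the error vanishes as $m$ grows.
   **Context:** The bound of Chen et al. (2026a) allows only local-state deviations and has a bias that need not shrink as edges are added.
2. With position-dependent step sizes and a fixed state weighting, a log-barrier mirror form of NPG has agent-averaged regret at most $\epsilon$ against full-state policies, for arbitrary payoff sequences. In-degree $\mathrm{poly}(1/\epsilon)\log|\mathcal S|$ suffices for fixed observability and action sets.
   **Context:** Goeree et al. (2007) proved asymptotic learning in a quantal response equilibrium with two states and no payoff externalities.
3. The iterates are on average near the full-information optimum in two classes of large games with concave potentials. One contains congestion games with exogenous states. The other is cooperative, has controlled transitions and uses a centralized critic.
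   **Context:** The optimality bound of Chen et al. (2026a) has a partial observability floor even for the fully connected DAG.
4. For these learners, observability, regularization and logarithmic in-degree are each necessary. Entropy regularization needs exponentially larger groups than the log-barrier.
   **Context:** Chen et al. (2026a) introduced their barrier to maintain exploration. Here it also determines how much information actions carry.

## Abstract

We study regularized natural policy gradient with Bayesian network policies when each agent sees only its parents' actions and a noisy reading of a hidden state in $\mathcal S$. Readings are assumed conditionally independent and $\sigma$-observable, for any $\sigma>0$. On a DAG of fully connected groups, a log-barrier mirror form of NPG with position-dependent step sizes and a fixed state weighting achieves regret $\epsilon$, averaged over agents, against policies that see the state. Payoffs may differ across agents and change arbitrarily over time. With at most $A$ actions per agent, groups of size $\mathrm{poly}(A/(\sigma\epsilon))\log|\mathcal S|$ suffice, and the logarithm is necessary for this algorithm. The iteration count is exponential in the group size but independent of the number of agents. As a consequence, learning approaches the full-information optimum of the potential in large congestion games with exogenous states and, given a centralized critic, in a class of concave cooperative Markov games. For general Markov games we bound the agent-averaged full-state Nash gap of every fixed point.

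## 1 Introduction

A BN policy lets each agent condition on the actions of its parents in a directed acyclic graph (DAG). Chen et al. (2026a) analyze NPG for such policies in Markov potential games (MPGs), including agents that observe only a local state. Their local-state bounds contain $\epsilon_{\rm po}$, the largest discrepancy between full-state and local-state advantages. This quantity is small when the hidden information hardly matters. The main question about partial observability is therefore left open: when the hidden information does matter, can local learners do as well as agents who see it?

Parent actions could carry the missing information, but self-interested agents are not paid to transmit it. Exact best responses can also destroy it. An agent whose reading is too weak to change its choice reveals nothing, and its successors inherit the same problem. This is herding (Banerjee, 1992; Bikhchandani et al., 1992), and we show that unregularized NPG suffers from it on every DAG.

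Regularization changes the outcome. Suppose local states are conditionally independent and observable. If an agent's action values still depend on the hidden state given its parents' actions, they also depend on its local state. A regularized policy responds to this dependence, so its action carries information about the hidden state. By the chain rule for mutual information, few members of a fully connected group can be in this position. The argument places no structure on rewards, so it applies to heterogeneous and strategic agents.

We first use this argument at fixed points. During learning the meaning of an action drifts as policies change, so we let later agents learn faster than earlier ones. Most agents then act almost as they would if they had been trained on the hidden state. This gives a regret bound, and for concave potentials a global optimality bound, with no $\epsilon_{\rm po}$ term.

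## 2 Related work

**Policy gradient with correlated policies.** Independent NPG converges to Nash policies in fully observed MPGs (Zhang et al., 2022; Sun et al., 2023). Conditioning on other agents' actions can upgrade such equilibria to global optima (Chen & Zhang, 2023; Ding et al., 2025), and DAGs built from subteams appear in Chen et al. (2026b). In these works the edges coordinate agents who already know the state. Our update rule is that of Cen et al. (2022) and Zhan et al. (2023), applied to unregularized action values.

**Partial observability.** Yang & Doan (2026) study NPG with internal states. Jordan & Kamgarpour (2026) learn equilibria under decoupled dynamics and filter stability. Both seek equilibria of the partially observed game. Zhang et al. (2026) show that stationary local policies need not be Nash even against local deviations. Our benchmark is an agent that sees the hidden state. Our observability condition comes from Even-Dar et al. (2007) and Golowich et al. (2022).

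**Social learning.** It is a known principle that responsive actions prevent herding (Lee, 1993; Ali, 2018). The closest result is that of Goeree et al. (2007), who show that quantal response eventually corrects cascades in a two-state guessing problem. Bounding the number of informative messages by a martingale or entropy budget is the method of agreement theorems (Aaronson, 2005; Kong & Schoenebeck, 2023). Kearns et al. (2025) aggregate information along a DAG of predictors that share one target and pass on real-valued predictions. We treat simultaneous learners with discrete actions and unrelated, changing payoffs.

## 3 Preliminaries

Consider a finite stochastic game $(n,\mathcal S,\mathcal A,P,\{r_i\},\gamma,\rho)$ with $r_i\in[0,1]$, $|\mathcal S|\ge2$ and $\rho$ of full support. Let $A:=\max_i|\mathcal A_i|\ge2$. The state $s$ is hidden. At every step, agent $i$ receives a fresh local state $x_i\sim O_i(\cdot|s)$ from a set of at most $X$ values. Values that never occur are discarded.

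**Assumption 1** (Observable local states)**.** The local states are independent given $s$. There is $\sigma\in(0,1]$ such that, for every $i$ and every $v\in\mathbb R^{\mathcal S}$ with $\sum_sv(s)=0$,
$$\sum_x\Big|\sum_sO_i(x|s)v(s)\Big|\ge\sigma\|v\|_1 .$$

For example, $x_i$ may equal $s$ with probability $\sigma$ and be independent noise otherwise. This is a case of the factored model of Chen et al. (2026a), with global state $(s,x_1,\dots,x_n)$ and with $s$ assigned to a dummy agent.

**Bayesian network policy.** Write $h_i:=a_{\mathcal P^i}$ for the actions of the parents of $i$. A local-state policy $\pi_i(a_i|x_i,h_i)$ induces the full-state policy
$$q_i(a_i|s,h_i):=\sum_xO_i(x|s)\,\pi_i(a_i|x,h_i),$$
and the joint action has law $q=\prod_iq_i$ given $s$. The values $V_i^\pi$, $Q_i^\pi$ and the normalized discounted visitation $d^\pi$ are those of $q$. Put $Q_i^\pi(s,h_i,a_i):=\mathbb E_q[Q_i^\pi(s,a)\mid s,h_i,a_i]$. Transitions are *exogenous* if they do not depend on actions, in which case $d^\pi=d$ for all $\pi$.

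**Definition 1** (Group DAG)**.** For $m\le n$, a DAG $G_m$ partitions the agents into ordered groups with sizes between $m$ and $2m-1$. The parents of an agent are its predecessors in its group.

The in-degree of $G_m$ is below $2m$, and $G_n$ is the fully connected DAG.

**Definition 2** (Full-state gaps)**.** Let
$$\mathrm{gap}_i(\pi):=\max_{q_i'}V_i^{q_i',q_{-i}}(\rho)-V_i^\pi(\rho),$$
where $q_i'$ may depend on $(s,h_i)$. For a potential $\phi$ with discounted value $\Phi$, let $\text{optimality-gap}(\pi):=\Phi^*(\rho)-\Phi^\pi(\rho)$, where $\Phi^*$ is optimal among centralized policies that observe $s$.

The first agent of a group has only its own reading, so its gap can stay large. For this reason our equilibrium and regret bounds average over agents.

**Notations.** TV denotes total variation distance, $I$ mutual information, and $\mathrm{sp}(v):=\max_av_a-\min_av_a$. We use two regularizers, each with a constant $c_\lambda$:

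| | $R(p)$ | $c_\lambda$ |
|---|---|---|
| log-barrier | $\sum_a\log(\lvert\mathcal A_i\rvert p_a)$ | $\lambda/8$ |
| entropy | $-\sum_ap_a\log(\lvert\mathcal A_i\rvert p_a)$ | $e^{-1/\lambda}/2$ |

Throughout, $0<\lambda\le1/A$. The regularized response to a score vector $y$ is
$$B(y):=\operatorname*{argmax}_{p\in\Delta(\mathcal A_i)}\ \langle p,y\rangle+\lambda R(p).$$

**Lemma 1.** For $y,y'\in[0,1]^{\mathcal A_i}$:

(a) $\max_ay_a-\langle B(y),y\rangle\le\lambda A$;

(b) $\mathrm{TV}(B(y),B(y'))\le\mathrm{sp}(y-y')/(4\lambda)\le\|y-y'\|_\infty/(2\lambda)$;

(c) $\langle B(y)-B(y'),y-y'\rangle\ge c_\lambda\,\mathrm{sp}(y-y')^2$.

For the log-barrier, every coordinate of $B(y)$ is at least $\lambda/2$.

## 4 Fixed points of local-state log-barrier BN-NPG

The following lemma bounds the dependence of action values on the hidden state by the information that the action reveals. Appendix A illustrates it on a two-state game.

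**Lemma 2** (Actions reveal relevant information)**.** Let $(s,h)$ have any finite joint law, and given $(s,h)$ draw $x\sim O_i(\cdot|s)$, with $O_i$ as in Assumption 1. Let $Y(s,h)$ and $y(x,h)$ take values in $[0,1]^{\mathcal A_i}$, and draw $a\sim B(y(x,h))$. With $e:=\mathbb E\|y-\mathbb E[Y|x,h]\|_\infty$,
$$\mathbb E\,\mathrm{sp}\big(Y-\mathbb E[Y|h]\big)\le\frac{A}{\sigma\sqrt{c_\lambda}}\left(\sqrt{\frac{I(s;a\mid h)}2}+\frac e\lambda\right)^{1/2}.$$

Within a group, the terms $I(s;a_i|h_i)$ sum to the mutual information between $s$ and the group's actions, which is at most $\log|\mathcal S|$. There are at most $n/m$ groups. Hence, for every policy on $G_m$ and every law of $s$,
$$\frac1n\sum_{i=1}^nI(s;a_i\mid h_i)\le\frac{\log|\mathcal S|}m.\tag{1}$$

Let $\bar Q_i^\pi(x_i,h_i,\cdot):=\mathbb E[Q_i^\pi(s,h_i,\cdot)\mid x_i,h_i]$ with $s\sim d^\pi$. After dropping terms that cancel on normalization, the local-state update of Chen et al. (2026a, Eq. 7) with barrier weight $\lambda_0$ is
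$$\pi_i^{k+1}(a|x_i,h_i)\propto\pi_i^k(a|x_i,h_i)\exp\left(\frac{\eta\,\bar Q_i^{\pi^k}(x_i,h_i,a)}{1-\gamma}+\frac{\eta\lambda_0}{\pi_i^k(a|x_i,h_i)}\right).\tag{2}$$

**Theorem 1.** *Consider any finite Markov game satisfying Assumption 1, with DAG $G_m$ and $\lambda:=(1-\gamma)^2\lambda_0\in(0,1/A]$. Update (2) has a fixed point, and every fixed point $\pi$ satisfies*
$$\frac1n\sum_{i=1}^n\mathrm{gap}_i(\pi)\le\frac{M}{(1-\gamma)^2}\left[\lambda A+\frac A\sigma\sqrt{\frac8\lambda}\left(\frac{\log|\mathcal S|}{2m}\right)^{1/4}\right],$$
*where $M:=\max_{i,q_i'}\|d^{q_i',q_{-i}}/d^\pi\|_\infty$.*

We have $M=1$ for exogenous transitions, and always $M\le1/((1-\gamma)\min_s\rho(s))$. With $\lambda=m^{-1/6}$ and the other parameters fixed, the bound is $O(m^{-1/6})$ for all rewards. In the game of Appendix A this holds although $\epsilon_{\rm po}\ge3/4$ for every DAG.

## 5 Finite-time guarantees for regularized BN-NPG

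Fix a state weighting $\mu$ of full support. Let $\mathbb E_k$ denote expectation when $s\sim\mu$ and agents play $\pi^k$. At iteration $k$, agent $i$ has a payoff function $g_i^k(s,h_i,a_i)\in[0,1]$. It may be arbitrary and may depend on all policies so far. The agent receives only an estimate $\hat g_i^k(x_i,h_i,\cdot)\in[0,1]^{\mathcal A_i}$ of
$$\bar g_i^k(x_i,h_i,\cdot):=\mathbb E_k[g_i^k(s,h_i,\cdot)\mid x_i,h_i].$$
At each $(x_i,h_i)$ it runs
$$y_i^0=0,\qquad y_i^{k+1}=(1-\alpha_i)y_i^k+\alpha_i\hat g_i^k,\qquad\pi_i^k=B(y_i^k).\tag{3}$$

For entropy, (3) is the softmax NPG step $\pi^{k+1}\propto(\pi^k)^{1-\eta\lambda}e^{\eta\hat g^k}$ with $\eta=\alpha_i/\lambda$. For the log-barrier, it is the same mirror ascent step with the barrier's Bregman divergence in place of KL. It then has the same fixed-point equation as (2) when fed the same values, but different trajectories.

**Definition 3** (Full-state regret)**.**
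$$\mathrm{Reg}:=\frac1n\sum_{i=1}^n\max_{w,b}\frac1K\sum_{k=0}^{K-1}\mathbb E_k\Big[w(s)\big(g_i^k(s,h_i,b(s,h_i))-g_i^k(s,h_i,a_i)\big)\Big],$$
where $w:\mathcal S\to[0,1]$ and $b$ maps $(s,h_i)$ to $\mathcal A_i$.

Let $\xi$ be the average over $i$ and $k<K$ of the estimation error $\xi_i^k:=\mathbb E_k\|\hat g_i^k-\bar g_i^k\|_\infty$.

**Theorem 2** (Main result)**.** *Under Assumption 1, run (3) on $G_m$. Give the $j$-th agent of each group the step size $\tau^{2m-j}$, where $0<\tau\le1/2$. For every payoff sequence and every $K\ge1$,*
$$\mathrm{Reg}\le\lambda A+\frac{A}{\sigma\lambda\sqrt{c_\lambda}}\left(\sqrt{\frac{\log|\mathcal S|}{2m}}+\frac\xi\lambda+\frac{3\tau}{\lambda^2}\right)^{1/2}+\frac1{\tau^{2m}K}.$$

The proof compares each agent with a hypothetical learner that runs (3) on $(s,h_i)$. Lemma 3 bounds the drift of the parents' behavior. Lemma 4 shows that the real score tracks the conditional mean of the hypothetical one. Lemma 5 bounds the hypothetical learner's regret. Lemma 2 and (1) then show that the two learners act alike for most agents.

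For $\epsilon\in(0,1]$ and the log-barrier, set
$$\lambda=\frac\epsilon{3A},\quad\Delta=\frac{\sigma^2\lambda^5}8,\quad m=\Big\lceil\frac{5\log|\mathcal S|}{\Delta^2}\Big\rceil,\quad\tau=\frac{\lambda^2\Delta}9,\quad K\ge\frac3{\epsilon\tau^{2m}}.\tag{4}$$
If $n\ge m$ and $\xi\le\lambda\Delta/3$, each term in Theorem 2 is at most $\epsilon/3$, so $\mathrm{Reg}\le\epsilon$. The in-degree is $O(A^{10}\sigma^{-4}\epsilon^{-10}\log|\mathcal S|)$. For fixed $A,\sigma,\epsilon$, the required $K$ is polynomial in $|\mathcal S|$ and independent of $n$.

With exogenous transitions, $Q_i^\pi(s,a)$ differs from $r_i(s,a)$ by a term that does not depend on actions. Learning from one's own advantage therefore means running (3) with
$$\mu=d,\qquad g_i^k=\mathbb E_k[r_i\mid s,h_i,a_i].\tag{5}$$
In this case no agent needs the state, even during training.

**Corollary 1** (Learning from own rewards)**.** Suppose Assumption 1 holds, transitions are exogenous, and $n\ge m$. Run the algorithm of Theorem 2 with the log-barrier, (4) and (5). In each iteration draw $N\ge18XA^{2m}/(\lambda^3\Delta^2)$ independent plays with $s\sim d$. Let $\hat g_i^k(x_i,h_i,a_i)$ be agent $i$'s mean observed reward in that cell, or $0$ if the cell is empty. Then $\mathbb E\,\mathrm{Reg}\le\epsilon$ and
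$$\mathbb E\left[\frac1n\sum_i\max_{q_i'}\frac1K\sum_{k<K}\Big(V_i^{q_i',q_{-i}^k}(\rho)-V_i^{\pi^k}(\rho)\Big)\right]\le\frac\epsilon{1-\gamma}.$$

### 5.1 From regret to optimality for concave potentials

**Definition 4** ($\delta$-concave potential game)**.** Rewards $r_i\in[0,1]$ form a $\delta$-concave potential game with potential $\phi$ if, for all $s$ and all joint actions $a,b$:

(i) $r_i(s,b_i,a_{-i})-r_i(s,a)=\phi(s,b_i,a_{-i})-\phi(s,a)$ for every $i$;

(ii) changing the action of one agent $j\ne i$ changes $r_i$ by at most $\delta$;

(iii) $\phi(s,b)-\phi(s,a)\le\sum_i[\phi(s,b_i,a_{-i})-\phi(s,a)]+n\delta$.

Congestion games are the main example. Let each action be a set of at most $\ell$ resources, and let $N_f$ be the load of resource $f$. Put $r_i=1-\frac1\ell\sum_{f\in a_i}c_f(s,N_f/n)$, where each $c_f(s,\cdot)$ is nondecreasing, $L$-Lipschitz and valued in $[0,1]$. Then $\delta=L/n$, for any action sets and any number of resources (Appendix D.2).

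**Theorem 3** (Self-interested agents)**.** *Suppose Assumption 1 holds, transitions are exogenous, and the rewards form a $\delta$-concave potential game. The algorithm of Theorem 2 with (5) satisfies*
$$\frac1K\sum_{k<K}\frac{\text{optimality-gap}(\pi^k)}n\le\frac{\mathrm{Reg}+2m\delta}{1-\gamma}.$$

We divide by $n$ because the range of $\phi$ can be as large as $n$. For congestion games with the log-barrier, parameters (4) and exact evaluation, the bound is $(\epsilon+2mL/n)/(1-\gamma)$, where $m$ does not depend on $n$.

We can also allow agents to control the state.

**Assumption 2** (Concave cooperative game)**.** All agents have reward $\phi(s,a)=W(s,\frac1n\sum_i\psi_i(s,a_i))\in[0,1]$. The features $\psi_i$ lie in a Euclidean ball of diameter one. On that ball, $W(s,\cdot)$ is concave and 1-Lipschitz, with $L$-Lipschitz gradient. Transitions have the form $P(\cdot|s,a)=\frac1n\sum_iP_i(\cdot|s,a_i)$ for probability kernels $P_i$.

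Here we use difference rewards (Wolpert & Tumer, 2001), supplied by a centralized critic. Fix default actions $a_i^\circ$ and set
$$r_i^k(s,a):=\frac12+\frac{n(1-\gamma)}2\Big(Q^{\pi^k}(s,a)-Q^{\pi^k}(s,a_i^\circ,a_{-i})\Big),\qquad g_i^k=\mathbb E_k[r_i^k\mid s,h_i,a_i].\tag{6}$$

**Theorem 4** (Controlled transitions)**.** *Under Assumptions 1 and 2, the algorithm of Theorem 2 with (6) satisfies*
$$\frac1K\sum_{k<K}\text{optimality-gap}(\pi^k)\le\frac{2\|d^*/\mu\|_\infty}{(1-\gamma)^2}\left(\mathrm{Reg}+\frac{2mL}n\right),$$
*where $d^*$ is the visitation of a deterministic optimal full-state policy.*

### 5.2 Necessity of the main ingredients

All games in the next proposition have i.i.d. states, two actions, and rewards that depend only on $(s,a_i)$. They are 0-concave with $\phi=\sum_ir_i$. Learners use (5) with exact evaluation and any constant step sizes.

**Proposition 1.**

(a) *In-degree.* For every DAG of in-degree at most $\kappa$ and every $\sigma\in(0,1)$, there is a game satisfying Assumption 1 with $|\mathcal S|=2^{\kappa+1}$ in which (3) has $\mathrm{Reg}\ge(1-\sigma)/2$ for all $K$.

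(b) *Observability.* Suppose all agents use a channel $O$ that violates the inequality of Assumption 1 for every $\sigma>0$. Then there is a game in which (3) has a positive regret that does not depend on $n$, $K$ or the DAG.

(c) *Regularization.* In the game of Appendix A, unregularized NPG, $\pi_i^{k+1}\propto\pi_i^ke^{\eta_i\bar g_i^k}$, has $\mathrm{Reg}\to1/3$ on every DAG, from every fully mixed start.

(d) *Entropy.* There are two games with $|\mathcal S|=2$ and $\sigma=1/5$ with the following property. If (3) with entropy on $G_m$ has limiting regret at most $\epsilon<0.3$ in both, using the same $\lambda$, then $m>e^{1/(44\epsilon)}/20$.

Thus, for fixed $A$, $\sigma<1$ and small $\epsilon$, the in-degree that (3) needs in the worst case is $\Theta(\log|\mathcal S|)$.

## 6 Conclusion

With conditionally independent and observable local states, regularized BN learners recover the information they need from the actions of logarithmically many parents. This removes the partial observability bias from agent-averaged guarantees and gives full-information optimality in two classes of large concave games.

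Several limits remain. Policy tables and iteration counts are exponential in the group size, and we have not optimized the exponents in (4). The trajectory bounds use separated step sizes and a fixed state weighting. For update (2) we control only fixed points. We prove no optimality guarantee for nonconcave potentials.

# Supplementary Materials

We repeatedly use $\langle p-p',v\rangle\le\mathrm{TV}(p,p')\,\mathrm{sp}(v)$ for distributions $p,p'$. We also use the performance difference lemma (Kakade & Langford, 2002): for full-state joint policies $q,q'$,
$$V^{q'}(\rho)-V^q(\rho)=\frac1{1-\gamma}\,\mathbb E_{s\sim d^{q'}}\big\langle q'(\cdot|s)-q(\cdot|s),Q^q(s,\cdot)\big\rangle .$$

## A Worked Example: A Two-State Game

Let states be i.i.d. in $\{0,1\}$ with $\Pr(s=0)=2/3$. Each local state is a bit that equals $s$ with probability $3/5$, so $\sigma=1/5$. Let $r_i=\mathbb 1\{a_i=s\}$.

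The posterior probability of state $0$ is $3/4$ after $x_i=0$ and $4/7$ after $x_i=1$. An agent without parents therefore prefers action $0$ after either reading, and every policy on the empty DAG errs with probability at least $1/3$. Under the uniform policy on any DAG, at $s=1$ and $x_i=0$, action $0$ has full-state advantage $-1/2$ and local-state advantage $1/4$. Hence $\epsilon_{\rm po}\ge3/4$.

An exact best response by the first agent reveals nothing. However, its preference for action $0$ has strength $1/2$ after one reading and $1/7$ after the other. To first order in $\lambda$, the barrier plays action $1$ with probabilities $2\lambda$ and $7\lambda$ respectively. Action $1$ then has probability $4\lambda$ in state $0$ and $5\lambda$ in state $1$, so exploratory actions are evidence that successors can use.

## B Proofs for Fixed Points

### B.1 Proof of Lemma 1

Let $p=B(y)$, $p'=B(y')$ and $v=y-y'$.

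For both regularizers, $-u^\top\nabla^2R(p)u\ge\sum_au_a^2/p_a\ge\|u\|_1^2$. The optimality conditions therefore give
$$\lambda\|p-p'\|_1^2\le\langle p-p',v\rangle\le\tfrac12\|p-p'\|_1\,\mathrm{sp}(v),$$
which proves (b).

*Log-barrier.* Optimality gives $p_a=\lambda/(t-y_a)$ for some $t>\max_ay_a$. Summing $p_a(t-y_a)=\lambda$ yields $t=\langle p,y\rangle+\lambda|\mathcal A_i|\le2$. This proves (a) and $p_a\ge\lambda/2$. Let $t'$ correspond to $y'$ and put $c=t-t'$. Then $p_a-p_a'=p_ap_a'(v_a-c)/\lambda$, so
$$\langle p-p',v\rangle=\frac1\lambda\sum_ap_ap_a'(v_a-c)^2\ge\frac\lambda4\cdot\frac{\mathrm{sp}(v)^2}2 .$$

*Entropy.* Comparing $p$ with the best pure action gives (a), since $\log A\le A$. Along the segment from $y'$ to $y$, the derivative of $\langle B(\cdot),v\rangle$ is $\mathrm{Var}_{B(\cdot)}(v)/\lambda$, and all probabilities are at least $e^{-1/\lambda}/A$. The derivative is thus at least $e^{-1/\lambda}\mathrm{sp}(v)^2/(2\lambda A)$. Since $\lambda A\le1$, (c) follows. □

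### B.2 Proof of Lemma 2

Put $u=\mathbb E[Y|x,h]$ and $\bar u=\mathbb E[Y|h]$. Let $q=\mathbb E[B(y)|s,h]$ and $\bar q=\mathbb E[B(y)|h]$ be the conditional laws of $a$.

*Responding to the local state reveals information.* Since $\mathbb E[u-\bar u\mid h]=0$, Lemma 1(c) gives
$$c_\lambda\,\mathbb E\,\mathrm{sp}(u-\bar u)^2\le\mathbb E\langle B(u),u-\bar u\rangle\le\mathbb E\langle B(y),u-\bar u\rangle+\frac e\lambda .$$
The second step uses Lemma 1(b) and $\mathrm{sp}(u-\bar u)\le2$. By the tower property,
$$\mathbb E\langle B(y),u\rangle=\mathbb E\langle B(y),Y\rangle=\mathbb E\langle q,Y\rangle,\qquad\mathbb E\langle B(y),\bar u\rangle=\mathbb E\langle\bar q,Y\rangle .$$
Their difference is at most $\mathbb E\,\mathrm{TV}(q,\bar q)$, which is at most $\sqrt{I(s;a|h)/2}$ by the inequalities of Pinsker and Jensen. Hence
$$\mathbb E\,\mathrm{sp}(u-\bar u)\le c_\lambda^{-1/2}\Big(\sqrt{I(s;a|h)/2}+e/\lambda\Big)^{1/2}.\tag{7}$$

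*Dependence on $s$ is visible in $x$.* Fix $h$, a reference action $1$ and another action $b$. The vector
$$v(s)=\Pr(s|h)\big[(Y-\bar u)_b-(Y-\bar u)_1\big]$$
sums to zero, and $\sum_sO_i(x|s)v(s)=\Pr(x|h)[(u-\bar u)_b-(u-\bar u)_1]$. Applying Assumption 1 and averaging over $h$ gives
$$\sigma\,\mathbb E\big|(Y-\bar u)_b-(Y-\bar u)_1\big|\le\mathbb E\,\mathrm{sp}(u-\bar u).$$
Every vector $z$ satisfies $\mathrm{sp}(z)\le\sum_b|z_b-z_1|$. Sum over $b$ and use (7). □

### B.3 Proof of Theorem 1

A policy is fixed by (2) exactly when $(1-\gamma)\bar Q_i^\pi(x_i,h_i,a)+\lambda/\pi_i(a|x_i,h_i)$ is constant in $a$. This is the equation $\pi_i=B((1-\gamma)\bar Q_i^\pi)$. Its right side maps the compact convex set of policies with all probabilities at least $\lambda/2$ continuously into itself. Brouwer's theorem gives a fixed point.

Fix any fixed point $\pi$ and an agent $i$. Let $s\sim d^\pi$ and $Y=(1-\gamma)Q_i^\pi(s,h_i,\cdot)$, and define $u,\bar u$ as in B.2. Then $\pi_i=B(u)$, so Lemma 2 applies with $e=0$. Put $D_i=\mathbb E\,\mathrm{sp}(Y-\bar u)$ and let $b(h_i)$ maximize $\bar u$. By Lemma 1(a),
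$$\mathbb E\langle q_i,Y\rangle=\mathbb E\langle B(u),u\rangle\ge\mathbb E\,u_{b(h_i)}-\lambda A=\mathbb E\,Y_{b(h_i)}-\lambda A .$$
Also $\max_aY_a-Y_{b(h_i)}\le\mathrm{sp}(Y-\bar u)$. Therefore
$$\mathbb E\big[\max_aY_a-\langle q_i,Y\rangle\big]\le\lambda A+D_i .$$

The integrand is nonnegative, and a deviation by $i$ leaves the law of $h_i$ given $s$ unchanged. The performance difference lemma thus gives $\mathrm{gap}_i(\pi)\le M(\lambda A+D_i)/(1-\gamma)^2$. Average over $i$, using Lemma 2, concavity of the fourth root, and (1). □

## C Proofs for Regularized BN-NPG

Agent-dependent learning rates were used for normal-form games by Leslie & Collins (2005). Here they keep the meaning of parent actions nearly constant over the time an agent needs to learn it.

Fix an agent and drop its index. Let $P^k$ be the law of $(s,h,x)$ under $\mathbb E_k$. Define the full-state scores
$$Y^0=0,\qquad Y^{k+1}(s,h)=(1-\alpha)Y^k(s,h)+\alpha g^k(s,h,\cdot).$$
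All coordinates of $Y^k$ and $y^k$ lie in $[0,1]$.

### C.1 Lemma 3

**Lemma 3** (Slow drift)**.** $\mathrm{TV}(P^{k+1},P^k)\le\tau\alpha/\lambda$.

*Proof.* The scores of a parent $j$ change by at most $\alpha_j$ in one step. By Lemma 1(b), its policy changes by at most $\alpha_j/(2\lambda)$ in total variation, at every input. Couple the two draws, using the same state and local states, one parent at a time. The parents' step sizes sum to at most $\alpha\tau/(1-\tau)\le2\tau\alpha$. □

### C.2 Lemma 4

**Lemma 4** (Tracking)**.** Let $e^k:=\mathbb E_k\|y^k-\mathbb E_k[Y^k|x,h]\|_\infty$. Then
$$\frac1K\sum_{k<K}e^k\le\frac1K\sum_{k<K}\xi^k+\frac{3\tau}\lambda .$$

*Proof.* Write $c=(x,h)$. By the triangle inequality,
$$\mathbb E_k\,\mathrm{TV}\big(P^k(\cdot|c),P^l(\cdot|c)\big)=\tfrac12\sum_{s,c}\big|P^k(s,c)-P^k(c)P^l(s|c)\big|\le2\,\mathrm{TV}(P^k,P^l).$$
This bounds $\mathbb E_k\|\bar g^l-\mathbb E_k[g^l|c]\|_\infty$. Moreover, $\mathbb E_k\|\hat g^l-\bar g^l\|_\infty\le\xi^l+\mathrm{TV}(P^k,P^l)$.

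Let $\omega_{kl}=\alpha(1-\alpha)^{k-1-l}$. Then $y^k=\sum_{l<k}\omega_{kl}\hat g^l$ and $Y^k=\sum_{l<k}\omega_{kl}g^l$. Lemma 3 gives
$$e^k\le\sum_{l<k}\omega_{kl}\Big(\xi^l+3(k-l)\frac{\tau\alpha}\lambda\Big).$$
Now use $\sum_{l<k}\omega_{kl}(k-l)\le1/\alpha$ and $\sum_{k>l}\omega_{kl}\le1$. □

### C.3 Lemma 5

**Lemma 5** (Regret of the full-state learner)**.** For all $w,b$ as in Definition 3,
$$\frac1K\sum_{k<K}\mathbb E_k\big[w\,(g^k_b-\langle B(Y^k),g^k\rangle)\big]\le\lambda A+\frac{5\tau}{2\lambda}+\frac1{\alpha K},$$
where the subscript $b$ denotes the coordinate $b(s,h)$.

*Proof.* Let $F(y)=\max_p\langle p,y\rangle+\lambda R(p)$, so that $\nabla F=B$. Since $\max R=0$, we have $F(0)=0$ and $F\in[0,1]$ on the unit cube. Put $\Psi^k=F(Y^k)-Y^k_b\in[-1,1]$, so $\Psi^0=0$.

Lemma 1(b) and $\|Y^{k+1}-Y^k\|_\infty\le\alpha$ give
$$F(Y^{k+1})-F(Y^k)\le\alpha\langle B(Y^k),g^k-Y^k\rangle+\frac{\alpha^2}{2\lambda}.$$
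Subtract $Y_b^{k+1}-Y_b^k=\alpha(g_b^k-Y_b^k)$ and apply Lemma 1(a):
$$g_b^k-\langle B(Y^k),g^k\rangle\le\lambda A+\frac\alpha{2\lambda}+\frac{\Psi^k-\Psi^{k+1}}\alpha .$$
Summation by parts and Lemma 3 give
$$\sum_{k<K}\mathbb E_k[w(\Psi^k-\Psi^{k+1})]=-\mathbb E_{K-1}[w\Psi^K]+\sum_{k=1}^{K-1}(\mathbb E_k-\mathbb E_{k-1})[w\Psi^k]\le1+\frac{2K\tau\alpha}\lambda .$$
Combine the last two displays and use $\alpha\le\tau$. □

### C.4 Proof of Theorem 2

At iteration $k$ put $u=\mathbb E_k[Y^k|x,h]$, $\bar u=\mathbb E_k[Y^k|h]$ and $D^k=\mathbb E_k\,\mathrm{sp}(Y^k-\bar u)$. Since sp is a seminorm, Jensen's inequality gives $\mathbb E_k\,\mathrm{sp}(u-\bar u)\le D^k$. Decompose
$$y^k-Y^k=(y^k-u)+(u-\bar u)+(\bar u-Y^k).$$
Lemma 1(b) yields
$$\mathbb E_k\,\mathrm{TV}\big(B(y^k),B(Y^k)\big)\le\frac{e^k+D^k}{2\lambda}.$$
Payoffs lie in $[0,1]$. The agent's regret therefore exceeds the bound of Lemma 5 by at most the time average of the right side.

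Let $\bar e$ and $\bar D$ be the averages of $e^k$ and $D^k$ over agents and iterations, and put
$$Z=\sqrt{\frac{\log|\mathcal S|}{2m}}+\frac\xi\lambda+\frac{3\tau}{\lambda^2},\qquad C=\frac A{\sigma\lambda\sqrt{c_\lambda}}\ge2 .$$
Lemma 4 gives $\bar e/\lambda\le\xi/\lambda+3\tau/\lambda^2$. The bound of Lemma 2 is concave and increasing in $(I,e)$, and (1) holds at every iteration. Hence $\bar D/\lambda\le C\sqrt Z$.

Since $\lambda\le1/2$, both $5\tau/(2\lambda)$ and $\bar e/(2\lambda)$ are at most $Z/2$. Every step size is at least $\tau^{2m}$. Thus
$$\mathrm{Reg}\le\lambda A+Z+\tfrac12C\sqrt Z+\frac1{\tau^{2m}K}.$$
If $Z\le1$, then $Z\le\frac12C\sqrt Z$ and the theorem follows. If $Z>1$, it holds because $\mathrm{Reg}\le1$. □

### C.5 Proof of Corollary 1

Given $c=(x_i,h_i)$, the action $a_i$ is independent of $s$. Rewards observed in the cell $(c,a_i)$ therefore have mean $\bar g_i^k(c,a_i)$.

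Condition on earlier iterations. If the cell is visited $T\ge0$ times, its mean squared error is at most $1/(1+T)$. Here $T$ is binomial with $N$ trials and success probability $p\ge\lambda P^k(c)/2$, and $\mathbb E[1/(1+T)]\le1/(Np)$. Bounding the maximum norm by the Euclidean norm and applying Cauchy–Schwarz,
$$\mathbb E\,\xi_i^k\le\sum_cP^k(c)\sqrt{\frac{2A}{N\lambda P^k(c)}}\le\sqrt{\frac{2XA^{2m}}{N\lambda}}\le\frac{\lambda\Delta}3 .$$
Theorem 2 holds for every realization and its bound is concave in $\xi$. Hence $\mathbb E\,\mathrm{Reg}\le\epsilon$.

With exogenous transitions,
$$(1-\gamma)\big(V_i^{q_i',q^k_{-i}}(\rho)-V_i^{\pi^k}(\rho)\big)=\mathbb E_k\langle q_i'-q_i^k,g_i^k\rangle .$$
This is affine in $q_i'$, so a deterministic deviation maximizes its time average. Take $w=1$ in Definition 3. □

## D Proofs of Optimality

The steps from regret to optimality follow Blum et al. (2010) and Even-Dar et al. (2009), with a correction for the reactions of an agent's successors.

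### D.1 Lemma 6 and proof of Theorem 3

**Lemma 6.** Suppose $(r_i^k)_i$ is a $\delta$-concave potential game with potential $\phi^k$ for each $k$, and $g_i^k=\mathbb E_k[r_i^k\mid s,h_i,a_i]$. For all $w:\mathcal S\to[0,1]$ and $b:\mathcal S\to\mathcal A$,
$$\frac1{nK}\sum_{k<K}\mathbb E_k\big[w(s)(\phi^k(s,b(s))-\phi^k(s,a))\big]\le\mathrm{Reg}+2m\delta .$$

*Proof.* By (i) and (iii),
$$\phi^k(s,b)-\phi^k(s,a)\le\sum_i\big[r_i^k(s,b_i,a_{-i})-r_i^k(s,a)\big]+n\delta .$$
Given $(s,h_i)$, conditioning on $a_i=b_i$ changes only the law of the successors of $i$ in its group. There are at most $2m-2$ of them, so (ii) gives
$$\mathbb E_k[r_i^k(s,b_i,a_{-i})\mid s,h_i]\le g_i^k(s,h_i,b_i)+(2m-2)\delta .$$
Also $\mathbb E_k[w\,r_i^k(s,a)]=\mathbb E_k[w\,g_i^k(s,h_i,a_i)]$. Sum over $i$ and $k$ and apply Definition 3. □

For Theorem 3, take $r_i^k=r_i$, $w=1$ and $b(s)\in\operatorname{argmax}_a\phi(s,a)$. With exogenous transitions, $(1-\gamma)\,\text{optimality-gap}(\pi^k)=\mathbb E_k[\phi(s,b(s))-\phi(s,a)]$, and Lemma 6 applies. □

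### D.2 Congestion games

The potential of Rosenthal (1973), $\phi=-\frac1\ell\sum_f\sum_{t=1}^{N_f}c_f(s,t/n)$, satisfies (i). One agent changes each load by at most one, which gives (ii) with $\delta=L/n$.

For (iii), write $\bar c_f=c_f(s,N_f(a)/n)$. Monotonicity of the costs gives
$$\phi(s,b)-\phi(s,a)\le\frac1\ell\sum_f\bar c_f\,(N_f(a)-N_f(b))=\sum_i\frac1\ell\Big(\sum_{f\in a_i}\bar c_f-\sum_{f\in b_i}\bar c_f\Big).$$
By the Lipschitz condition, the $i$-th summand is at most $r_i(s,b_i,a_{-i})-r_i(s,a)+L/n$. □

### D.3 Proof of Theorem 4

Let $z(a)=\frac1n\sum_i\psi_i(s,a_i)$. Then
$$Q^{\pi^k}(s,a)=W(s,z(a))+\frac\gamma n\sum_i\sum_{s'}P_i(s'|s,a_i)V^{\pi^k}(s').$$
One agent changes this by at most $\frac1n+\frac\gamma{n(1-\gamma)}=\frac1{n(1-\gamma)}$. The rewards (6) therefore lie in $[0,1]$, and they satisfy (i) with $\phi^k=\frac{n(1-\gamma)}2Q^{\pi^k}$.

The continuation term is additive across agents, so it does not affect (ii) or (iii). Mixed second differences of $W$ in two agents' actions are at most $L/n^2$, which gives (ii) with $\delta=L/n$. Concavity and smoothness give
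$$W(s,z(b))-W(s,z(a))\le\langle\nabla W(s,z(a)),z(b)-z(a)\rangle\le\sum_i\big[W(s,z(b_i,a_{-i}))-W(s,z(a))\big]+\frac L{2n}.$$
Multiplying by $n(1-\gamma)/2$ gives (iii) with the same $\delta$.

Let $b$ be the deterministic optimal policy, $C^*=\|d^*/\mu\|_\infty$ and $w=d^*/(C^*\mu)$. The performance difference lemma gives
$$\text{optimality-gap}(\pi^k)=\frac{2C^*}{(1-\gamma)^2}\cdot\frac1n\,\mathbb E_k\big[w(s)(\phi^k(s,b(s))-\phi^k(s,a))\big].$$
Average over $k$ and apply Lemma 6. □

## E Proof of Proposition 1

**(a)** Color the agents in topological order with $\kappa+1$ colors so that each agent's color $c(i)$ differs from those of its parents. Let $s$ be uniform on $\{0,1\}^{\kappa+1}$ and $r_i=\mathbb 1\{a_i=s_{c(i)}\}$. Let $x_i=s$ with probability $\sigma$, and let $x_i$ be a blank symbol otherwise.

We claim that $\pi_i^k$ ignores $h_i$, is uniform on the blank, and otherwise depends only on bit $c(i)$. This holds for $k=0$. If it holds up to iteration $k$, then $h_i$ is independent of $s_{c(i)}$ in those iterations. So $\bar g_i$ equals $(1/2,1/2)$ on the blank and $\mathbb 1\{a_i=s_{c(i)}\}$ otherwise, and the claim holds at $k+1$. Every agent thus errs with probability at least $(1-\sigma)/2$, while a full-state agent never errs.

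**(b)** By compactness there is $v\ne0$ with $\sum_sO(x|s)v(s)=0$ for all $x$. Let $s$ be uniform, $a_i\in\{-1,1\}$ and $r_i=\frac12+a_iv(s)/(2\|v\|_\infty)$. When all policies are uniform, $\bar g_i=(1/2,1/2)$ everywhere. The policies therefore stay uniform, and $\mathrm{Reg}=\|v\|_1/(2|\mathcal S|\|v\|_\infty)$.

**(c)** Use induction along a topological order. Suppose the parents of $i$ all play $0$ with probability tending to one in both states. At the all-zero parent profile, the posterior probability of state $0$ then tends to $3/4$ or $4/7$, depending on $x_i$. The payoff advantage of action $0$ tends to at least $1/7$, so its log-odds tend to infinity. Hence $i$ also plays $0$ with probability tending to one, and its error probability tends to $1/3$.

**(d)** Rewards do not depend on other agents' actions. By induction within each group, $\bar g_i^k$ and $y_i^k$ therefore converge to a common limit. It suffices to study the limiting policy $\pi_i=B(\bar g_i)$.

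The first game is that of Appendix A. Put $\beta=e^{-1/(11\lambda)}$ and suppose $2m\beta\le0.1$. We claim that every agent, at the all-zero parent profile, plays $1$ with probability at most $\beta$ after either reading. If this holds for its predecessors, that profile has probability at least $0.9$ in each state. The posterior odds of state $0$ are then at least $\frac43\cdot0.9=1.2$. Action $0$ has payoff advantage at least $1/11$, which proves the claim.

The whole group thus plays $0$ with probability at least $0.9$ in state $1$, and the regret is at least $0.3$. Regret below $0.3$ therefore requires $m>e^{1/(11\lambda)}/20$.

The second game has the same states and channel, and its two actions pay $\lambda$ and $0$ in both states. Its limiting regret is $\lambda/(1+e)\ge\lambda/4$, so $\lambda\le4\epsilon$. The two requirements give $m>e^{1/(44\epsilon)}/20$.

This second game depends on $\lambda$. To fix both games in advance for a given $\epsilon$, let its actions pay $\min\{4\epsilon,1\}$ and $0$ instead. If $\lambda>4\epsilon$, then $4\epsilon<1/2$, and the limiting regret is $4\epsilon/(1+e^{4\epsilon/\lambda})>4\epsilon/(1+e)>\epsilon$. So again $\lambda\le4\epsilon$. The pair of games in (d) thus depends on $\epsilon$ only. □
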